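# Split-and-Replicate versus Coding in Large Storage Systems: Sharp Latency Bounds beyond Exponential Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady-state mean latency of reading a file whose $k$ chunks are spread over $L$ FIFO servers. The load is fixed below one, placement is uniformly random, routing uses queue lengths, and chunk service times are i.i.d. with mean $1/k$. For split-and-replicate storage with $(\tau^2,b)$-sub-exponential service, where $\tau$ and $b$ are of order $1/k$, Ghosh and Ramchandran gave the mean-field bound $2b\log k+M(k)+O(1/k)$. Here $M(k)$ is the mean of the largest residual service time. We prove the bound $b\log k+O(k^{-1}\log\log k)$ for every fixed replication factor $d\ge2$ and every $L\ge dk$, without assuming that queues are independent.

For $L\ge k\log^{25}k$ and $k\to\infty$, we find the exact leading term for a class of service laws that includes all bounded, phase-type and Weibull laws. For exponential-type tails we also find the second term. For MDS codes of any fixed redundancy above one, we show that the latency is within a constant factor of its zero-load value, under a tail condition that admits Pareto laws of index above two. The ratio of the two latencies tends to one for Weibull shape at most one. It diverges for larger shapes and for bounded service times.

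**Index Terms:** cloud storage, latency, load balancing, erasure codes

## I. Introduction

A storage system can speed up a read by cutting the file into $k$ chunks and fetching them in parallel. The read ends when its slowest chunk arrives, so one long queue delays the whole file. Redundancy lets the scheduler avoid such queues. With $d$ replicas of each chunk, it picks the shortest of $d$ queues, $k$ times over. With an $(n,k)$ maximum distance separable (MDS) code, it picks the $k$ shortest of $n$ queues.

As an example, let every chunk take exactly $1/k$ time units. In an empty system both schemes have latency $1/k$. Under load, one expects the shortest of $d$ queues to exceed $h$ with probability roughly $\exp(-d^h)$. The worst of $k$ such choices should then hold about $\log_d\log k$ tasks. A coded read discards the $n-k$ longest queues it sees, so it should meet only queues of bounded length. We prove both predictions, and we determine how they change when service times are random.

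### A. Related Work and Our Contribution

Our starting point is the work of Ghosh and Ramchandran [1]. Their main result, Theorem 3, bounds the split-and-replicate latency as $L\to\infty$ for sub-exponential service. It imports a doubly exponential queue-length tail from the supermarket model. That tail is classical for exponential service [2]–[4]. For general FIFO service, Bramson, Lu and Prabhakar [6] derive it from an asymptotic independence ansatz, which they prove for decreasing hazard rates and for small loads [5]. These results concern requests with a single task.

For exponential service, coded reads and batch sampling have been analyzed in the mean-field limit [7]–[9]. Weng and Wang [10] obtain job delay $(1+o(1))\log k$ for batch filling with exponential service and finite buffers, in a heavy-traffic regime that we do not treat. General service times have been handled when routing is random [11] or uses workloads rather than queue lengths [12]–[14].

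We know of no earlier matching upper and lower bounds in $k$ for queue-length routing with non-exponential service. Our contributions are as follows.

- For service with an exponential moment, we bound the split-and-replicate latency in every finite system (Theorem 1). When $\tau$ and $b$ are of order $1/k$, this halves the leading constant of [1] and removes its residual term.
- For $L\ge k\log^{25}k$, we prove that the bound is asymptotically exact under a tail regularity condition (Theorem 2). For exponential-type tails we find the second-order term (Theorem 3).
- We bound the coded latency for all $L\ge n>k$, assuming either an exponential moment or a power-type tail condition (Theorem 4). Redundancy below two with non-exponential service was left open in [1].
- For heavy Weibull tails, we find the exact leading term for both schemes at fixed redundancy (Theorem 5).

Several of our tools are borrowed. Conditioning on the longest selected queue before applying a maximal inequality follows [1]. Layered induction, for both upper and lower bounds, is due to Azar, Broder, Karlin and Upfal [15]. Starting it from an exponential potential follows Talwar and Wieder [16], and induction over a sequence of potentials appears in Los and Sauerwald [17]. Our extra weight on long residual times is in the spirit of Bramson [18]. The squared-excess test function is used in [10] and the work cited there.

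### B. System Model

There are $L$ FIFO servers with unlimited buffers. Requests arrive as a Poisson process of rate $\lambda L$, with $\lambda\in(0,1)$ fixed. Each request *probes* a fresh, uniformly random ordered list of $n$ distinct servers. This is the idealization of a large file library made in [1], [7]. The request *selects* $k$ of these servers and sends one task to each.

Service times are independent copies of $X/k$, where $X>0$, $\mathbb EX=1$ and $\mathbb EX^2<\infty$. Each server is therefore busy a fraction $\lambda$ of the time. Write
$$\bar F(x)=\mathbb P(X>x),\qquad \Lambda(\theta)=\log\mathbb Ee^{\theta X}\ge\theta,\qquad m_k=\mathbb E\max_{i\le k}X_i .$$
The zero-load latency is $m_k/k$. It is a lower bound for both schemes at every load.

Logarithms are natural unless a base is shown. Unless stated otherwise, the law of $X$ does not vary with $k$. Constants $C,c>0$ may change from line to line and depend only on $\lambda$, $d$ and that law.

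### C. Scheduling Policies

Under the *$k$-split policy*, $n=dk$ for an integer $d\ge2$. The list is cut into $k$ groups of $d$, and a shortest queue is selected from each group. The steady-state mean latency is $\bar W_s(dk,k)$.

Under the *coded policy*, the $k$ shortest of the $n$ probed queues are selected. The steady-state mean latency is $\bar W(n,k)$. Here $d$ denotes any fixed upper bound on $n/k$.

Both policies break ties uniformly at random. Lemma 1 in the Appendix shows that both have a steady state.

## II. Latency of a Request

In all derivations we stretch time by a factor $k$. Requests then arrive at rate $\lambda L/k$, and service times are distributed as $X$.

Let $Q_i$ be the number of tasks at server $i$. Let $R_i$ be the residual time of the task in service, with $R_i=0$ at an idle server. A service time is drawn when that service starts. Let $x_h$ be the fraction of servers with $Q_i\ge h$.

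### A. Load Balancing

Let $\nu_i$ be the state-dependent rate at which server $i$ receives tasks. Under both policies,
$$\nu_i\le\lambda n/k,\qquad \sum_i\nu_if(Q_i)\le\lambda\sum_if(Q_i)\quad\text{for nondecreasing }f. \tag{1}$$
The first bound is the probing rate. The second holds because the average of $f(Q_i)$ over the selected servers is at most its average over the probed ones.

A server is selected only if the other $d-1$ members of its group, or in the coded case at least $n-k$ other probed servers, have queues at least as long. Using Markov's inequality in the coded case, we get
$$\nu_i\le d\,x_{Q_i}^{d-1}\quad(k\text{-split}),\qquad \nu_i\le\frac{dn}{n-k}\,x_{Q_i}\quad(\text{coded}). \tag{2}$$

### B. Mean Latency

Poisson arrivals see the stationary state. Consider a request at time $0$ with probed set $\mathcal P$ and selected set $\mathcal S$. The set $\mathcal P$ is independent of the state. Put $N_i=\max(Q_i,1)$ and $H=\max_{i\in\mathcal S}N_i$. The stretched latency is
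$$T=\max_{i\in\mathcal S}\Big(R_i+\sum_{j=1}^{N_i}X_{ij}\Big), \tag{3}$$
where the $X_{ij}$ are i.i.d. copies of $X$, independent of the state, $\mathcal P$ and $\mathcal S$. The mean latency is $\mathbb ET/k$.

Each server starts services at rate $\lambda$, so $\mathbb E[f(R_1);Q_1>0]=\lambda\,\mathbb E\int_0^Xf(s)\,ds$ for $f\ge0$. In particular, for $\theta>0$,
$$\mathbb ER_1=\frac{\lambda\,\mathbb EX^2}{2},\qquad \mathbb Ee^{\theta R_1}=1-\lambda+\lambda\frac{e^{\Lambda(\theta)}-1}{\theta}\le\frac{e^{\Lambda(\theta)}}{\theta}. \tag{4}$$

## III. Split-and-Replicate Latency with Sub-Exponential Service

All theorems are proved in the Appendix.

**Theorem 1.** *Suppose $\mathbb Ee^{\theta_0X}\le M_0<\infty$ for some $\theta_0>0$. There is $C=C(\lambda,d,\theta_0,M_0)$ such that, for all $k\ge3$ and $L\ge dk$,*
$$k\,\bar W_s(dk,k)\le\inf_{\theta>0}\frac{\log k+C+r\Lambda(\theta)}{\theta}$$
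*with $r=C\log\log k$. If also $L\ge k\log^{25}k$, one may take $r=\log_d\log k+C$.*

**Remark 1.** In [1], $X/k$ is $(\tau^2,b)$-sub-exponential: $\mathbb Ee^{s(X-1)/k}\le e^{s^2\tau^2/2}$ for $|s|<1/b$, with $\tau,b=O(1/k)$. This supplies $\theta_0$ and $M_0$ independent of $k$, even if the law of $X$ varies with $k$. Letting $\theta\uparrow1/(kb)$ gives
$$\bar W_s(dk,k)\le b(\log k+C)+r\Big(\frac1k+\frac{\tau^2}{2b}\Big).$$
For $\tau$ and $b$ of order $1/k$, this is $b\log k+O(k^{-1}\log\log k)$. The bound in [1, Theorem 3] is $2b\log k+M(k)+O(1/k)$, where $M(k)$ is the mean of the largest of $k$ residual service times.

### A. A Matching Lower Bound

For $u\ge0$, define the tail quantile and its Chernoff counterpart by
$$q(u)=\sup\{x:\mathbb P(X\ge x)\ge e^{-u}\},\qquad \psi(u)=\inf_{\theta>0}\frac{u+\Lambda(\theta)}{\theta}.$$
Put $r_k=\log_d\log k$ and $u_k=(\log k)/r_k$.

**Theorem 2.** *Suppose $X$ has a finite exponential moment. As $k\to\infty$, uniformly in $L\ge k\log^{25}k$,*
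$$(1-o(1))\,r_k\,q(u_k)\le k\,\bar W_s(dk,k)\le(1+o(1))\,r_k\,\psi(u_k).$$
*For every such law, $\limsup_{k\to\infty} k\bar W_s(dk,k)/(r_k\psi(u_k))=1$. If $X$ is bounded, or if $q$ is asymptotic to a concave function, then*
$$\bar W_s(dk,k)\sim\frac{r_k}{k}\,q\Big(\frac{\log k}{r_k}\Big).$$

For example, if $-\log\bar F(x)\sim(x/\sigma)^\alpha$ with $\alpha\ge1$, then
$$k\bar W_s(dk,k)\sim\sigma(\log k)^{1/\alpha}(\log_d\log k)^{1-1/\alpha}.$$
The leading term does not depend on the load.

**Remark 2.** Theorem 2 also shows that [1, Theorem 3] needs a correction. For $X\equiv1$ one may take $\tau=b=k^{-2}$, and that theorem then gives $O(1/k)$. The true order is $k^{-1}\log\log k$. The queue-length tail used in [1] corresponds to utilization $\lambda/k$, whereas the utilization in the model is $\lambda$.

**Remark 3.** We have not optimized the exponent $25$, but some condition on $L/k$ is needed. Take $X\equiv1$, $L=dk$ and $\lambda d<1$. Every stretched workload is then dominated by that of a single M/D/1 queue of load $\lambda d$, so $k\bar W_s$ stays bounded.

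### B. Special Case: Exponential-Type Tails

Suppose that for some $\gamma>0$ and $a\ge1$,
$$c(1+x)^{a-1}e^{-\gamma x}\le\bar F(x)\le C(1+x)^{a-1}e^{-\gamma x}\qquad(x\ge0). \tag{5}$$
This holds for all phase-type laws. It holds with $a=1$ for the exponential and shifted exponential laws.

**Theorem 3.** *Under (5), as $k\to\infty$, uniformly in $L\ge k\log^{25}k$,*
$$\gamma k\,\bar W_s(dk,k)=\log k+a\,(\log\log k)(\log_d\log\log k)+O(\log\log k).$$

## IV. Latency of an Erasure Coded System

### A. Mean Delay at Any Redundancy

Define
$$\bar h=1+\frac{n^2}{k(n-k+1)}\cdot\frac{\lambda^2\,\mathbb EX^2}{2(1-\lambda)} .$$
This is bounded when $n/k$ stays in a fixed interval $[d_0,d]$ with $d_0>1$.

**Theorem 4.** *Let $L\ge n>k\ge1$. Under the coded policy, $\mathbb EH\le\bar h$, and the following hold.*

*(a) For every $\theta>0$,*
$$k\,\bar W(n,k)\le\frac{\log(n/\theta)+(\bar h+1)\Lambda(\theta)}{\theta}.$$

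*(b) Suppose that $\bar F(sx)\le As^{-\beta}\bar F(x)$ for all $s,x\ge1$, with $A<\infty$ and $\beta>2$. Then*
$$m_k\le k\,\bar W(n,k)\le\big(\bar h+C_{A,\beta}\sqrt{\bar h}\,\big)\,m_k ,$$
*where $C_{A,\beta}$ depends only on $A$ and $\beta$.*

Part (b) covers bounded, phase-type, Weibull and lognormal laws, and Pareto laws of index above two.

### B. Heavy Weibull Tails

**Theorem 5.** *Suppose $-\log\bar F(x)\sim(x/\sigma)^\alpha$ with $0<\alpha\le1$. Use the $k$-split policy, or the coded policy with $n/k\in[d_0,d]$ for a fixed $d_0>1$. As $k\to\infty$, uniformly in $L\ge n$, the mean latency is asymptotic to $m_k/k\sim\sigma(\log k)^{1/\alpha}/k$.*

### C. Gain over a Split-and-Replicate System

The table collects our results for $k\to\infty$, $L\ge k\log^{25}k$ and $n/k\in[d_0,d]$. The Weibull laws have scale $\sigma$.

| Law of $X$ | $k\bar W_s(dk,k)$ | $k\bar W(n,k)$ |
|---|---|---|
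| Bounded, essential supremum $x^*$ | $\sim x^*r_k$ | $\Theta(1)$ |
| Weibull, shape $\alpha>1$ | $\sim\sigma(\log k)^{1/\alpha}r_k^{1-1/\alpha}$ | $\Theta((\log k)^{1/\alpha})$ |
| Tail (5) | Theorem 3 | $\gamma^{-1}\log k+O(\log\log k)$ |
| Weibull, shape $\alpha\le1$ | $\sim\sigma(\log k)^{1/\alpha}$ | $\sim\sigma(\log k)^{1/\alpha}$ |
| Pareto, index $\beta>2$ | not determined here | $\Theta(k^{1/\beta})$ |

The coded entry for (5) follows from Theorem 4(a) with $\theta=\gamma-1/\log k$, together with $\gamma m_k\ge\log k-C$. Under (5), the gain from coding is therefore
$$\bar W_s(dk,k)-\bar W(n,k)\sim\frac{a}{\gamma k}(\log\log k)(\log_d\log\log k).$$
In the first three rows, a code of any fixed redundancy above one eventually beats any fixed number of replicas.

## V. Conclusion and Future Work

For the regular light tails of Theorem 2, a split-and-replicate read in a large system has, to first order, the latency of the largest of $k$ sums of $\log_d\log k$ service times. Under the tail condition of Theorem 4(b), a code of fixed redundancy stays within a constant factor of the zero-load latency. The separating factors grow slowly, so these asymptotics do not predict a large gap at small $k$.

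We leave open the split-and-replicate latency for Pareto tails. We also leave open the exact coded constant for Pareto tails and for tails lighter than exponential.

# Appendix

## VI. Steady State and Moments

We say that a nonnegative process $y$ has *drift at most* $\varphi$ if $y(t)-\int^t\varphi\,ds$ is a supermartingale. To verify such a bound, we add the derivative between events to the mean rate of change caused by requests. We then check that a service completion cannot increase $y$ in conditional mean. Simultaneous completions are processed one at a time. Each computation is made up to the $m$-th event, and then $m\to\infty$ with Fatou's lemma applied to $y$.

Fix $\kappa\in(1,1/\lambda)$. Let $\rho(s)=s+d(s-s_0)_+$, with $s_0$ so large that $\mathbb E\rho(X)\le(1+\kappa)/2$. Define
$$V_i=\kappa(Q_i-1)_++\rho(R_i).$$

**Lemma 1.** *Let $\omega(s)=1+s$, or $\omega(s)=\exp(s^\alpha)$ with $0<\alpha\le1$. Suppose $\mathbb E[X\omega(\eta X)]<\infty$ for some $\eta>0$. Under either policy the system has a steady state. For each sufficiently small $\eta>0$, the stationary mean $\mathbb E\omega(\eta V_1)$ is bounded uniformly in $k$, $n\le dk$ and $L$.*

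*Proof.* Put $w(v)=\omega(\eta v)$, $g(v)=\int_0^vw$ and $\Phi=L^{-1}\sum_iw(V_i)$. Note that $w(v+s)\le w(v)w(s)$. For small $\eta$, dominated convergence gives
$$\mathbb E[\rho(X)w(\rho(X))]\le\kappa,\qquad c_0:=1-\lambda\kappa w(\kappa)w(s_0)>0.$$
Hence, for $v\ge0$,
$$\mathbb Eg(v+\rho(X))\le g(v)+\kappa w(v)\le g(v+\kappa). \tag{6}$$
By (6), a completion does not increase $g(V_i)$ in mean. An arriving task increases it in mean by at most $\kappa w(\kappa)w(V_i)$, where (6) with $v=0$ handles an idle server. So $\sum_ig(V_i)$ has drift at most
$$\sum_iw(V_i)\big[\kappa w(\kappa)\nu_i-\mathbf 1\{Q_i>0\}-d\,\mathbf 1\{R_i>s_0\}\big].$$

If $R_i>s_0$, the last term cancels the first, because $\kappa w(\kappa)\nu_i\le d$. Otherwise $w(V_i)\le w(s_0)w(\kappa(Q_i-1)_+)$. By (1), the arrival terms of these remaining servers sum to at most $(1-c_0)\sum_iw(V_i)$. Idle servers have $w(V_i)=1$. Therefore
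$$L^{-1}\textstyle\sum_ig(V_i)\ \text{ has drift at most }\ 1-c_0\Phi. \tag{7}$$

Start from the empty state. Then (7) gives $t^{-1}\int_0^t\mathbb E\Phi\,ds\le1/c_0$, so the event $\{\Phi\le2/c_0\}$ has time-averaged probability at least $1/2$. On this event all $Q_i$ and $R_i$ are bounded, for the given $L$. From any such state, the system is empty a fixed time later with probability bounded below.

The system is thus empty for a positive fraction of time. Its empty periods have finite mean, so the regeneration cycles between them have finite mean too. Time averages therefore converge to a stationary law, under which $\mathbb E\Phi\le1/c_0$. By symmetry, $\mathbb Ew(V_1)=\mathbb E\Phi$. ∎

## VII. Split-and-Replicate System

Write $\ell=\log k$. Apply Lemma 1 with $\omega(s)=e^s$, and fix $\eta\le1$ so that both $\eta$ and $2\eta$ are small enough for its proof. If $\mathbb Ee^{\theta_0X}\le M_0$, then $s_0$ and $\eta$ can be chosen in terms of $\lambda,d,\theta_0,M_0$ alone. The same then holds for every constant in the proof of Theorem 1.

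From (6) and Lemma 1,
$$\mathbb Ee^{\eta\rho(X)}\le e^{\eta\kappa},\qquad \mathbb Ee^{2\eta\rho(X)}\le e^{2\eta\kappa},\qquad \mathbb Ee^{2\eta V_1}\le C. \tag{8}$$
By (7), $\Phi=L^{-1}\sum_ie^{\eta V_i}$ has drift at most $-c_0\eta(\Phi-1/c_0)$.

For $h\ge1$, define the weighted fraction
$$y_h=\frac1L\sum_i\mathbf 1\{Q_i\ge h\}\,e^{\eta(V_i-\kappa(h-1))}.$$
It is nonincreasing in $h$ and satisfies
$$x_h\le y_h\le e^{-\eta\kappa(h-1)}\Phi. \tag{9}$$

Between events, $y_{h+1}$ decreases at rate at least $\eta y_{h+1}$. By (8), completions do not increase it in mean. A task sent to server $i$ changes it only if $Q_i\ge h$, and then by at most the $i$-th summand of $y_h$. By (2),
$$y_{h+1}\ \text{ has drift at most }\ -\eta y_{h+1}+d\,f(y_h),\qquad f(y)=y\min(y,1)^{d-1}. \tag{10}$$

**Lemma 2.** *There is a constant $h_0$ such that, for all $h\ge h_0$,*
$$\mathbb Ey_h\le\exp(-d^{h-h_0})+C^h\sqrt{k/L}.$$

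*Proof.* Let $y$ be $\Phi$ or some $y_{h+1}$, and let $\varphi$ be its drift bound above. We first bound the squared jumps of $y$ in steady state.

A request changes $y$ by at most $L^{-1}\sum_{i\in\mathcal P}e^{\eta V_i^+}$, where $V_i^+$ is the value after the request. By Cauchy–Schwarz and (8), the mean square of this change is at most $Cn^2/L^2$. Requests arrive at rate $\lambda L/k$, so they contribute at most $Ck/L$ per unit time.

A completion that leaves $j$ tasks behind has conditional mean squared jump at most $2e^{2\eta\kappa j}/L^2$. By level crossing, such completions occur at the same rate as tasks that find $j$ others on arrival. That rate is at most $dL\,\mathbb P(Q_1=j)$. By (8), completions contribute at most $C/L$.

For $\delta\ge0$, let $\chi(y)=(y-\delta)_+^2/2$. Then $\chi'\ge0$ and $\chi(y+z)\le\chi(y)+\chi'(y)z+z^2/2$. Both $\chi(y)$ and $|\chi'(y)\varphi|$ are at most $C\Phi^2$, which is integrable. Since $\mathbb E\chi(y)$ is constant in time,
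$$-\mathbb E[(y-\delta)_+\varphi]\le Ck/L. \tag{11}$$
Taking $y=\Phi$ and $\delta=1/c_0$ gives $\|(\Phi-1/c_0)_+\|_2\le C\sqrt{k/L}$.

Choose $h_0\ge1$ with $e^{-\eta\kappa(h_0-1)}/c_0\le e^{-1}(\eta/d)^{1/(d-1)}$. For $h\ge h_0$, set
$$\delta_h=(\eta/d)^{1/(d-1)}\exp(-d^{h-h_0}),\qquad z_h=\|(y_h-\delta_h)_+\|_2 .$$
By (9), $z_{h_0}\le C\sqrt{k/L}$. The function $f$ is increasing and $d$-Lipschitz, and $d\delta_h^d=\eta\delta_{h+1}$. So the bound in (10) is at most
$$-\eta(y_{h+1}-\delta_{h+1})+d^2(y_h-\delta_h)_+.$$
Now (11) and Cauchy–Schwarz give $\eta z_{h+1}^2\le d^2z_hz_{h+1}+Ck/L$. Hence $z_{h+1}\le(d^2/\eta)z_h+C\sqrt{k/L}$. Iterate, and use $\mathbb Ey_h\le\delta_h+z_h$. ∎

The error in Lemma 2 is too large to reach fractions of order $1/k$ when $L/k$ is only polylogarithmic. The next lemma continues the induction using first moments alone. For large $k$, put
$$K=\ell^4,\qquad J=\lceil\log_d(\ell/\log\ell)\rceil,\qquad \epsilon_j=\max(K^{-1-d^j},1/k).$$
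Then $\epsilon_0\ge K^{-2}$, $\epsilon_J=1/k$ and $\epsilon_j^d\le\epsilon_{j+1}/K$.

Let $h_1\ge2$ be the least integer with $\mathbb Ey_{h_1-1}\le K^{-3}$. We have
$$h_1\le C\log\ell\ \text{ always},\qquad h_1\le\log_d\log\ell+C\ \text{ if }L\ge k\ell^{25}. \tag{12}$$
The first bound follows from (9). For the second, apply Lemma 2 at $h=h_0+\lceil\log_d(13\log\ell)\rceil$. It gives $\mathbb Ey_h\le\ell^{-13}+(\log\ell)^C\ell^{-25/2}\le\ell^{-12}$ for large $k$.

**Lemma 3.** *For large $k$ and all $L\ge dk$, the event*
$$\mathcal E=\{x_{h_1+j}(0)\le\epsilon_j\text{ for }0\le j\le J\}\cap\{H\le h_1+J\}$$
*satisfies $\mathbb P(\mathcal E^c)\le C\ell^{-2}$ and $\mathbb E[T;\mathcal E^c]\le C$.*

*Proof.* If $y\ge0$ has drift at most $\varphi\ge0$, then stopping at the first passage above $\epsilon$ gives
$$\mathbb P\Big(\sup_{[s,0]}y>\epsilon\Big)\le\frac1\epsilon\Big(\mathbb Ey(s)+\mathbb E\int_s^0\varphi\,dt\Big). \tag{13}$$

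Work with the stationary process. Let $D=2\ell/\eta$ and $t_j=-(J-j)D$. Let $G_j$ be the event that $y_{h_1+j}\le\epsilon_j$ throughout $[t_j,0]$. By (10), $y_{h_1}$ has drift at most $d\,y_{h_1-1}$. So (13) gives
$$\mathbb P(G_0^c)\le K^2(1+dJD)K^{-3}\le CJ\ell/K.$$

Fix $j<J$. Let $\tilde y$ equal $y_{h_1+j+1}$ until the first time $t\ge t_j$ at which $y_{h_1+j}>\epsilon_j$, and zero from then on. This killing can only decrease the process. By (10), $\tilde y$ has drift at most $-\eta\tilde y+d\epsilon_j^d$ on $[t_j,0]$. Since $\mathbb E\tilde y(t_j)\le C$ and $e^{-\eta D}=k^{-2}$,
$$\mathbb E\tilde y(t_{j+1})\le Ck^{-2}+d\epsilon_j^d/\eta .$$
On $G_j$ no killing occurs. Applying (13) to $\tilde y$ on $[t_{j+1},0]$ yields
$$\mathbb P(G_j\setminus G_{j+1})\le\frac{Ck^{-2}+CJ\ell\,\epsilon_j^d}{\epsilon_{j+1}}\le \frac{CJ\ell}{K} .$$
Thus all the $G_j$ hold except with probability $CJ^2\ell/K\le C\ell^{-2}$. By (9), they imply the stated bounds on $x_{h_1+j}(0)$.

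Given the state, the mean number of selected servers with $Q_i\ge h$ is at most $kx_h^d$. When $x_{h_1+J}\le1/k$, it follows that $H>h_1+J$ has conditional probability at most $1/k$. This proves the first claim.

Finally, (3) and (8) give $\mathbb Ee^{\eta T}\le n\,\mathbb Ee^{\eta R_1+\eta\kappa N_1}\le Ck$. Hence
$$\|T\|_2\le C\ell\qquad\text{for all }k\ge3. \tag{14}$$
The second claim follows by Cauchy–Schwarz. ∎

### A. Proof of Theorem 1

For all $\theta>0$ we have $\mathbb Ee^{\theta R_1}\le Ce^{\Lambda(\theta)}$. This follows from (4) when $\theta\ge\theta_0$, and from monotonicity in $\theta$ otherwise. On $\mathcal E$,
$$T\le\max_{i\in\mathcal P}\Big(R_i+\sum_{j\le h_1+J}X_{ij}\Big).$$
Apply Jensen's inequality, and bound the maximum of the exponentials by their sum. This gives
$$\theta\,\mathbb E[T;\mathcal E]\le\log(Cn)+(h_1+J+1)\Lambda(\theta).$$
By Lemma 3, $\mathbb E[T;\mathcal E^c]\le C\le C\Lambda(\theta)/\theta$. So the theorem holds for large $k$ with $r=h_1+J+C$, and (12) gives both stated values of $r$. The remaining values of $k$ are covered by (14) after enlarging $C$. ∎

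### B. Proof of Theorem 2

We first show that a request meets many long queues.

**Lemma 4.** *There are constants $c_1,C_1>0$ with the following property. Let $k$ be large, $L\ge k\ell^{25}$, $h\ge1$ and $d^h\le c_1\ell$. With probability at least $1-C/\ell$, at least $k\exp(-C_1d^h)$ selected servers have $Q_i\ge h$.*

*Proof.* Fix a set of $m\ge2d$ servers, and let $\xi$ count the groups of a fresh request that lie inside it. Put $\pi=\binom md/\binom Ld\ge(m/2L)^d$. Two given groups both lie inside the set with probability $\pi\binom{m-d}d/\binom{L-d}d\le\pi^2$. Hence
$$\mathbb E\xi=k\pi,\qquad \operatorname{Var}\xi\le k\pi. \tag{15}$$

*Step 1: servers without departures.* Let $p=\mathbb P(X\ge1)>0$. Give each server an i.i.d. list of lengths for the services it starts after time $-1$. Call a server *slow* if the first entry of its list is at least $1$. With probability at least $1-C/L$, there are at least $pL/2$ slow servers.

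Condition on such lists and on the state at time $-1$. Later requests are independent of both. During $(-1,0]$, a slow server can complete only the service already in progress at time $-1$, and the time of that completion is known. So in one of the two halves of this interval, some set $A_0$ of at least $pL/4$ slow servers has no completion.

*Step 2: building up the queues.* Cut that half into consecutive stages $j=0,1,\dots$ of lengths $2^{-j-2}$. Let $A_j$ be the set of servers in $A_0$ holding at least $j$ tasks when stage $j$ begins. Define
$$p_0=p/4,\qquad p_{j+1}=\lambda2^{-j-3}(p_j/4)^d .$$
Then $\log(1/p_j)\le Cd^j$. Choose $c_1\le1$ so small that $p_{h+1}\ge k^{-1/(2d)}$.

Suppose $j\le h$ and $|A_j|\ge p_jL$. Let $m=\lceil p_jL/2\rceil$, which is at least $2d$ for large $k$. Before each request of stage $j$, choose a set $B$ of $m$ servers in $A_j$ that hold exactly $j$ tasks. If there are too few such servers, choose any $m$ servers. Let $\xi$ count the groups of that request inside $B$. Since $|B|$ is fixed, these counts are i.i.d. and independent of the arrival times.

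If there are ever too few such servers, then $|A_{j+1}|\ge p_jL/2\ge p_{j+1}L$. Otherwise each counted group raises a new server to level $j+1$, so $|A_{j+1}|\ge\sum\xi$.

The number of requests in the stage is Poisson with mean $n_j=\lambda L2^{-j-2}/k\ge c\ell^{24}$. By (15), $\sum\xi$ has mean $\mu_j\ge2p_{j+1}L\ge k^{3/4}$ and variance at most $\mu_j+\mu_j^2/n_j$. By Chebyshev's inequality, $|A_{j+1}|<p_{j+1}L$ has conditional probability at most $4/\mu_j+4/n_j$. These probabilities sum over $j\le h$ to at most $C/\ell$.

*Step 3: the request at time $0$.* Each server of $A_{h+1}$ loses at most one task by time $0$. So $x_h(0)\ge p_{h+1}$ with probability at least $1-C/\ell$.

Given such a state, apply (15) to the set of servers with $Q_i\ge h$. The mean count is at least $k(p_{h+1}/2)^d\ge2^{-d}\sqrt k$. The count is at least half its mean, except with probability $Ck^{-1/2}$. Half the mean is at least $k\exp(-C_1d^h)$ for a suitable $C_1$, and every counted group selects a server with $Q_i\ge h$. ∎

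Next we compare $q$ and $\psi$. We have $\mathbb P(X\ge q(u))\ge e^{-u}$, so Markov's inequality gives $q\le\psi$. The function $\psi$ is concave, being an infimum of affine functions.

**Lemma 5.** *If $\tilde q\ge q$ is concave on $[0,\infty)$, then for $u>1$,*
$$\psi(u)\le\frac{u+\log u}{u-1}\,\tilde q(u).$$

*Proof.* The variable $X$ has the law of $q(Y)$, where $Y$ is standard exponential. Let $v\mapsto z+sv$ be a supporting line of $\tilde q$ at $u$. Since $\tilde q\ge0$ on $[0,\infty)$, both $z$ and $s$ are nonnegative.

If $s=0$, then $X\le z$ and so $\psi(u)\le z$. Otherwise take $\theta=(1-1/u)/s$. Then $\Lambda(\theta)\le\theta z+\log u$, and hence
$$\psi(u)\le z+su\,\frac{u+\log u}{u-1}.$$
The claim follows because $\tilde q(u)=z+su$. ∎

We now prove the theorem. The upper bound follows from Theorem 1.

For the lower bound, fix $\epsilon\in(0,1)$ and let $h=\lfloor(1-\epsilon)r_k\rfloor$, so that $d^h\le\ell^{1-\epsilon}$. By Lemma 4, with probability tending to one, at least $k^{1-o(1)}$ selected servers have $N_i\ge h$. Condition on the state and on $\mathcal S$. Independently for each such server, all of $X_{i1},\dots,X_{ih}$ are at least $q(u_k)$ with probability at least $e^{-hu_k}\ge k^{-1+\epsilon}$. So $\mathbb P(T\ge hq(u_k))\to1$. Letting $\epsilon\downarrow0$ proves the lower bound.

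If $X$ is bounded with essential supremum $x^*$, then $q(u)\to x^*$ and $\psi\le x^*$. All the remaining claims follow in this case.

Now let $X$ be unbounded, so that $q(u)\to\infty$. Suppose $q\sim\hat q$ with $\hat q$ concave. Lemma 5, applied to $(1+\epsilon)\hat q+C_\epsilon$ for each $\epsilon>0$, gives $\psi\sim q$.

For a general unbounded law, suppose that $q\le(1-\epsilon)\psi$ for all large $u$. Lemma 5, applied to $(1-\epsilon)\psi+C$, would give $\psi\le(1+o(1))((1-\epsilon)\psi+C)$. This is impossible, since $\psi\to\infty$. Hence $q(v)/\psi(v)\to1$ along some sequence $v\to\infty$.

For large $v$, the interval $[v,v+1]$ contains some $u_k$. For that $k$ we have $q(u_k)\ge q(v)$ and $\psi(u_k)\le(1+1/v)\psi(v)$. This proves the statement about the limit superior. ∎

### C. Proof of Theorem 3

*Upper bound.* Routing does not use residual times. So, given the queue lengths, the elapsed service times $s_i$ and the selected set, a busy server satisfies
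$$\mathbb P(R_i>x\mid\cdot)=\frac{\bar F(s_i+x)}{\bar F(s_i)}\le C(1+x)^{a-1}e^{-\gamma x}.$$
Take $\theta=\gamma-1/\ell$. Then $\mathbb Ee^{\theta X}$ and $\mathbb E[e^{\theta R_i}\mid\cdot\,]$ are both at most $Z:=C\ell^a$.

The event $\mathcal E$ is determined by the conditioning variables. Group the selected servers by queue length, and use the bound $kx_h^d$ on the mean number with $Q_i\ge h$. This gives
$$\mathbb E[e^{\theta T};\mathcal E]\le\mathbb E\Big[\sum_{i\in\mathcal S}Z^{N_i+1};\mathcal E\Big]\le kZ^{h_1+1}\Big(1+\sum_{j=1}^J\epsilon_jZ^j\Big).$$
For large $k$, the last sum is at most $\sum_{j\ge1}\ell^{(a+1)j-4d^j}+JZ^J/k\le\ell^C$. Jensen's inequality and (12) now give
$$\theta\,\mathbb E[T;\mathcal E]\le\log\big(1+kZ^{h_1}\ell^C\big)\le\ell+a(\log\ell)(\log_d\log\ell)+C\log\ell .$$
Since $\gamma/\theta=1+O(1/\ell)$ and $\mathbb E[T;\mathcal E^c]\le C$, the upper bound follows.

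*Lower bound.* Let $h=\lfloor\log_d\log\ell\rfloor$. By Lemma 4, with probability at least $1-C/\ell$, at least $k\ell^{-C_1}$ selected servers have $N_i\ge h$.

A gamma variable of shape $a$ and rate $1$ has tail at most $C(1+t)^{a-1}e^{-t}$. By (5), it is stochastically dominated by $\gamma X+C_2$ for a large constant $C_2$. Summing $h$ independent copies gives
$$\mathbb P\Big(\gamma\sum_{j\le h}X_{ij}>t-C_2h\Big)\ge\frac{t^{ah-1}e^{-t}}{\Gamma(ah)} .$$
Take $t=\ell+(ah-C_1-3)\log\ell$. For large $k$ we have $t\ge\ell$ and $\Gamma(ah)\le\ell$, so the right side is at least $\ell^{C_1+1}/k$.

Among $k\ell^{-C_1}$ or more independent trials, all fail with probability at most $e^{-\ell}$. Hence $\gamma\,\mathbb ET\ge(1-C/\ell)(t-C_2h)$, which is the required bound. ∎

## VIII. Erasure Codes and Heavy Tails

### A. Proof of Theorem 4

By Lemma 1 with $\omega(s)=1+s$, $\mathbb EQ_1<\infty$. A task joining server $i$ has conditional mean waiting time $(Q_i-1)_++R_i$. Little's law and (1) give
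$$\mathbb E(Q_1-1)_+=\frac1L\,\mathbb E\sum_i\nu_i\big((Q_i-1)_++R_i\big)\le\lambda\,\mathbb E(Q_1-1)_++\frac{\lambda n}{k}\,\mathbb ER_1 .$$
By (4),
$$\mathbb E(Q_1-1)_+\le\frac nk\cdot\frac{\lambda^2\mathbb EX^2}{2(1-\lambda)}.$$
At least $n-k+1$ probed queues are as long as the longest selected one. So
$$(n-k+1)(H-1)\le\sum_{i\in\mathcal P}(Q_i-1)_+ .$$
Taking expectations gives $\mathbb EH\le\bar h$.

*(a)* Given the state, $\mathcal P$ and $\mathcal S$, Jensen's inequality yields
$$\theta\,\mathbb E[T\mid\cdot\,]\le\log\sum_{i\in\mathcal P}e^{\theta R_i}+H\Lambda(\theta).$$
Take expectations, apply Jensen's inequality again, and use (4).

*(b)* The lower bound holds because $T\ge\max_{i\in\mathcal S}X_{i1}$. For the upper bound, let $U=\max_{i\in\mathcal S}R_i/\sqrt{N_i}$. By (3),
$$T\le\sqrt H\,U+\sum_{j\le H}\max_{i\in\mathcal S}X_{ij},\qquad\text{so}\qquad \mathbb ET\le\sqrt{\bar h}\,\|U\|_2+\bar h\,m_k .$$

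A queue only grows during a single service. So for each $j\ge1$, at most one task arriving during that service finds exactly $j$ tasks. If this task sees a residual time above $t\sqrt j$, the service is longer than $t\sqrt j$. Such services start at total rate $\lambda L\bar F(t\sqrt j)$, while requests arrive at rate $\lambda L/k$. Comparing long-run rates and summing over $j$ gives
$$\mathbb P(U>t)\le k\sum_{j\ge1}\bar F(t\sqrt j).$$

By Markov's inequality, $(1-\bar F(2m_k))^k\ge1/2$, so $k\bar F(2m_k)\le1$. Also $m_k\ge1$. The tail hypothesis now gives, for $s\ge1$,
$$\mathbb P(U>2m_ks)\le As^{-\beta}\sum_{j\ge1}j^{-\beta/2}.$$
Since $\beta>2$, the series converges and $\|U\|_2\le C_{A,\beta}\,m_k$. ∎

### B. Proof of Theorem 5

Write $\ell=\log k$. Constants may now also depend on $d_0$. For each $\epsilon\in(0,1)$ we have $k\bar F((1-\epsilon)\sigma\ell^{1/\alpha})\to\infty$. Hence $\mathbb ET\ge m_k\ge(1-o(1))\sigma\ell^{1/\alpha}$. It remains to bound $\mathbb ET$ from above.

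*Step 1: a crude bound.* Lemma 1 with $\omega(s)=\exp(s^\alpha)$ shows that $Q_1$ and $R_1$ have tails at most $Ce^{-ct^\alpha}$. Let $Y_i=R_i+\sum_{j\le N_i}X_{ij}$, which stochastically dominates the workload of server $i$. Then
$$\mathbb P(Y_i>t)\le\mathbb P(R_i>t/2)+\mathbb P(N_i>\sqrt t)+\sqrt t\,\bar F(\sqrt t/2)\le Ce^{-ct^{\alpha/2}} .$$
A union bound over $\mathcal P$ gives $\|T\|_2\le C\ell^{2/\alpha}$. We can also choose $D=C\ell^{2/\alpha}$ so that $\mathbb P(Y_i>D)\le k^{-2}$.

*Step 2: the selected queues are short.* Fix $\epsilon>0$ and let $h=\lceil\epsilon\ell\rceil$. Let $B_i$ count the tasks that reach server $i$ during $(-D,0)$ and find at least $h$ tasks there. By (2), under either policy this counting process has intensity at most $C_3x_h(t)$ for a constant $C_3$. Put $I=C_3\int_{-D}^0x_h\,dt$. Then
$$\mathbb P(I>1)\le\mathbb EI\le CDe^{-ch^\alpha}.$$
The exponential supermartingale of a counting process gives $\mathbb E\exp(sB_i-(e^s-1)I)\le1$ for $s>0$. With $s=2/\epsilon$, we get
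$$\mathbb P(B_i\ge h,\ I\le1)\le C_\epsilon k^{-2}.$$

Suppose the workload of server $i$ at time $-D$ is at most $D$. Then every task present at time $0$ arrived after $-D$. By FIFO, each task in a position above $h$ found at least $h$ tasks on arrival. So $Q_i(0)\le h+B_i$. A union bound over $\mathcal P$ yields
$$\mathbb P(H>2h)\le CDe^{-ch^\alpha}+C_\epsilon/k .$$
This is eventually smaller than every power of $1/\ell$. By Step 1 and Cauchy–Schwarz, $\mathbb E[T;H>2h]\to0$.

*Step 3: the sharp constant.* Fix $0<\theta<\sigma^{-\alpha}$. Both $\mathbb Ee^{\theta X^\alpha}$ and $\mathbb Ee^{\theta R_1^\alpha}$ are finite and independent of $k$ and $L$. Since $t\mapsto t^\alpha$ is subadditive,
$$\mathbb E[e^{\theta T^\alpha};H\le2h]\le n\,\mathbb Ee^{\theta R_1^\alpha}\big(\mathbb Ee^{\theta X^\alpha}\big)^{2h}\le C_\theta\,k^{1+C_\theta\epsilon}.$$
Apply Markov's inequality and integrate the resulting tail bound. This gives
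$$\mathbb E[T;H\le2h]\le(1+o(1))\big((1+C_\theta\epsilon)\,\ell/\theta\big)^{1/\alpha}.$$
Let $k\to\infty$, then $\epsilon\downarrow0$, and finally $\theta\uparrow\sigma^{-\alpha}$. ∎
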